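\documentclass{article}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lw}{\mathscr{L}_2(w)}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\Large\textbf{Classical Mercer Expansions Characterise the Mat\'ern and Gaussian Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

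\begin{document}
\maketitle

\begin{abstract}
\noindent
We call a Mercer expansion classical if its basis functions are eigenfunctions of a second-order elliptic operator, and we find all such expansions of isotropic kernels for smooth positive probability densities on $\R^d$, $d\geq2$. There are exactly two families: (i) the known one, the Gaussian kernel with a Gaussian weight, and (ii) the Mat\'ern kernel of any order $\nu>0$ with a Student-$t$ weight with $2\nu$ degrees of freedom. For isotropic Student-$t$ weights we obtain, in every dimension, the eigenfunctions in terms of spheroidal-type functions and exact formulae for the eigenvalues. The Mat\'ern expansions converge at the optimal rate up to a logarithmic factor.
\end{abstract}

\section{Introduction}

Let $r(x,y)=\Phi(x-y)$ be a continuous positive-semidefinite kernel on $\R^d$ with $\Phi(0)=1$. The kernel is \emph{isotropic} if $\Phi(z)=\phi(|z|)$ for some function $\phi$. By a \emph{weight} we mean a smooth and everywhere positive probability density $w$ on $\R^d$, and we write $\Lw$ for the associated space of square-integrable functions, with inner product $\langle\cdot,\cdot\rangle_w$. If the operator
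\begin{equation*}
\T f=\int_{\R^d}r(\cdot,y)f(y)w(y)\dif y
\end{equation*}
is injective, then $\Lw$ has a real orthonormal basis of eigenfunctions $\vartheta_m$ with eigenvalues $\mu_m>0$. The functions $\psi_m=\sqrt{\mu_m}\,\vartheta_m$ are an orthonormal basis of the reproducing kernel Hilbert space (RKHS) of $r$, and the \emph{Mercer expansion}
\begin{equation}\label{eq:mercer}
r(x,y)=\sum_{m=1}^\infty\mu_m\vartheta_m(x)\vartheta_m(y)
\end{equation}
converges pointwise, in $\mathscr{L}_2(w\otimes w)$, and for fixed $y$ in the RKHS~\cite{SteinwartScovel}. Knowing~\eqref{eq:mercer} is the same as knowing the Karhunen--Lo\`eve expansion of the Gaussian field with covariance $r$.

The standard explicit examples are the exponential kernel in one dimension and the Gaussian kernel with a Gaussian weight~\cite{FasshauerMcCourt,Zhu}; see also the recent discussion in~\cite[Section~5.3]{KarvonenOates}. Conspicuously missing are the Mat\'ern kernels
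\begin{equation}\label{eq:matern}
\Phi_\nu(z)=\frac{2^{1-\nu}}{\Gamma(\nu)}|z|^\nu\mathrm{K}_\nu(|z|),\qquad \nu>0,
\end{equation}
which are the default model of spatial statistics~\cite{Stein}. Tronarp and Karvonen~\cite{TK} expanded them in Laguerre functions when $d=1$ and $\nu$ is a half-integer. Their expansions are not Mercer, but all except finitely many of the basis functions are orthogonal with respect to the non-integrable function $|t|^{-\nu-1/2}$. They also expanded the Cauchy kernel, for which they found no weight.

This article starts from the exponent in their weight. It is the exponent $s=\nu+d/2$ of the Mat\'ern spectral density, and we show that the Mat\'ern kernel pairs with $p^{-s}$ for every positive quadratic $p$. We then prove that, for $d\geq2$, this construction and the Gaussian one are the only ones of their kind.

\subsection{Classical Mercer expansions}

In the standard examples the eigenfunctions can be found because they solve a second-order differential equation. We call the pair $(r,w)$ \emph{classical} if $\T$ is injective and the basis in~\eqref{eq:mercer} can be chosen so that
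\begin{equation}\label{eq:L}
L\vartheta_m=\lambda_m\vartheta_m\quad\text{for all }m,\qquad\text{where}\quad L=\nabla\cdot a\nabla+b\cdot\nabla+c
\end{equation}
is some operator with smooth real coefficients whose symmetric matrix $a(x)$ is positive-definite at every $x$. The equation may be read in the sense of distributions. We assume no symmetry of $L$, no growth conditions on its coefficients, and no smoothness or decay of $\Phi$. A \emph{positive quadratic} is a positive polynomial of degree two with a positive-definite Hessian.

\begin{theorem}[Classical Mercer expansions]\label{thm:main}
Let $d\geq2$, let $r$ be an isotropic kernel, and let $w$ be a weight. The pair $(r,w)$ is classical if and only if, after a dilation of $\R^d$, one of the following holds for some positive quadratic $p$:
\begin{enumerate}
\item[(i)] $\Phi(z)=e^{-|z|^2/2}$ and $w\propto e^{-p}$;
\item[(ii)] $\Phi=\Phi_\nu$ for some $\nu>0$ and $w\propto p^{-s}$, where $s=\nu+d/2$.
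\end{enumerate}
In case (ii) one may take $L=-H$, where
\begin{equation}\label{eq:H}
H=p\,(1-\Delta)+(s-1)\nabla p\cdot\nabla .
\end{equation}
The pairs in (i) and (ii) are classical also when $d=1$.
\end{theorem}

The weights in (ii) are the multivariate Student-$t$ densities with $2\nu$ degrees of freedom and arbitrary location and scale matrix. Sufficiency is proved in Section~\ref{sec:matern} and necessity in Sections~\ref{sec:kernels} and~\ref{sec:weights}. Necessity fails for $d=1$, where the exponential kernel is classical for every weight, with $L=w^{-1}(\mathrm{D}^2-1)$.

\subsection{On commuting differential operators}

The idea of diagonalising an integral operator through a commuting differential operator is best known from the work of Slepian and Pollak~\cite{SlepianPollak,Slepian}. Convolution operators on an interval with Lebesgue measure that admit a second-order commuting operator were classified by Morrison~\cite{Morrison} and by Grabovsky and Hovsepyan~\cite{GH}. Their starting point, an identity of the form $L_xr=L_yr$, is also ours. Casper and Yakimov~\cite{CY} give a general construction from bispectrality.

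The closest relative of~\eqref{eq:H} is the ball prolate operator of Zhang, Li, Wang and Zhang~\cite{ZLWZ}, which belongs to band-limited kernels and the weight $(1-|x|^2)^\alpha$, $\alpha>-1$, on the unit ball. When $p$ is radial, $H$ is obtained from it formally by making $x$ imaginary and setting $\alpha=-s$, up to sign, a constant and the spherical Laplacian. Spheroidal functions have also been used for integral equations with kernel $|t|^\nu\mathrm{K}_\nu(|t|)$ on a bounded interval~\cite{AB}. We have found neither the Mat\'ern--Student expansions nor a converse of the above kind in the literature.

Theorem~\ref{thm:main} is an analogue for kernels of Bochner's characterisation of the classical orthogonal polynomials~\cite{Bochner}. As in the multivariate version of Bochner's problem~\cite{BOZ}, we are led to weights for which $a\nabla\log w$ is affine, and we study them through the factors of $\det a$.

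\section{Summary of expansions}\label{sec:summary}

Here we record the expansions in a form ready for use. The length-scale of the kernel is one throughout.

\subsection{Mat\'ern kernels}

Fix $d\geq1$, $\nu>0$ and $\sigma>0$, and set
\begin{equation}\label{eq:student}
p(x)=\sigma^2+|x|^2,\qquad w=\frac{\Gamma(s)\sigma^{2\nu}}{\pi^{d/2}\Gamma(\nu)}\,p^{-s},\qquad C_\nu=2^d\sigma^{2\nu}\frac{\Gamma(s)^2}{\Gamma(\nu)^2}.
\end{equation}
Let $Y$ be a homogeneous harmonic polynomial of degree $\ell$ (for $d=1$, $Y=1$ or $Y=x$), and let $\gamma=\ell+d/2$. The Mercer eigenfunctions are the normalisations of the \emph{Mat\'ern--spheroidal functions} $Y(x)G(|x|^2)$. Here $G$ is the solution of
\begin{equation}\label{eq:radial}
4u(u+\sigma^2)G''+4\big[\gamma\sigma^2+(\gamma+1-s)u\big]G'+\big[\chi-\sigma^2-2(s-1)\ell-u\big]G=0
\end{equation}
that is analytic at $u=0$ with $G(0)=1$, and $\chi$ runs through the values for which $G$ decays at infinity.

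The Mercer eigenvalue is determined by $\chi$ as follows. Let $A_{-1}^\pm=0$, $A_0^\pm=1$ and
\begin{equation}\label{eq:A}
A_{j+1}^\pm=\big[\chi-\sigma^2+sd+2\ell+4j(j+\gamma)\pm2s(2j+\gamma)\big]A_j^\pm+4\sigma^2j(j+\gamma-1)A_{j-1}^\pm .
\end{equation}
Then
\begin{equation}\label{eq:mu-limit}
\mu=C_\nu\lim_{j\to\infty}\frac{A_j^+}{(2j)^{2s}A_j^-}.
\end{equation}
When $s$ is an integer, $\mu$ is a rational function of $\chi$. Namely,
\begin{equation}\label{eq:mu-rational}
\mu=\frac{C_\nu}{P_s(\chi)},
\end{equation}
where $P_{-1}=0$, $P_0=1$ and
\begin{equation}\label{eq:P}
P_{n+1}(\chi)=\big[\chi-2(s-1)\ell+4n(n+\gamma-s)\big]P_n(\chi)+4\sigma^2n(s-n)P_{n-1}(\chi).
\end{equation}
For four common kernels this gives
\begin{align*}
\mu&=\frac{8\sigma^3/\pi}{\chi(\chi-2)+4\sigma^2}&&(d=1,\ \nu=3/2),\\
\mu&=\frac{128\sigma^5/(9\pi)}{\chi(\chi-4)(\chi-6)+16\sigma^2(\chi-2)}&&(d=1,\ \nu=5/2),\\
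\mu&=\frac{4\sigma^2}{\chi^2-4\ell^2+4\sigma^2}&&(d=2,\ \nu=1),\\
\mu&=\frac{8\sigma/\pi}{(\chi-2\ell)(\chi+2\ell+2)+4\sigma^2}&&(d=3,\ \nu=1/2).
\end{align*}
As with prolate spheroidal wave functions, the numbers $\chi$ are Sturm--Liouville eigenvalues, and we have no elementary formula for them.

\subsection{Gaussian and other kernels}

After a rotation and a translation, case (i) of Theorem~\ref{thm:main} is a tensor product of the known Hermite expansions~\cite{Zhu}. For $d\geq2$ no further isotropic kernel has a classical expansion for any weight. In particular, the Cauchy kernel, the other rational quadratic kernels and all compactly supported kernels are excluded.

\section{Expansions of Mat\'ern kernels}\label{sec:matern}

With $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}\dif x$, the Fourier transform of~\eqref{eq:matern} is~\cite[Theorem~6.13]{Wendland}
\begin{equation}\label{eq:ft}
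\hat\Phi_\nu(\omega)=(4\pi)^{d/2}\frac{\Gamma(s)}{\Gamma(\nu)}(1+|\omega|^2)^{-s}.
\end{equation}
From now on $z=x-y$, and $a[u,v]=u^\mathsf{T}av$ for a matrix $a$.

\subsection{A commuting operator}

Suppose that $L=w^{-1}\nabla\cdot wa\nabla+c$. For real smooth $u$ and real $\eta\in C_c^\infty$, integration by parts gives
\begin{equation}\label{eq:cutoff}
\langle L(\eta u),\eta u\rangle_w=\langle Lu,\eta^2u\rangle_w-\int a[\nabla\eta,\nabla\eta]\,u^2w\dif x .
\end{equation}
Let $\eta_R=\eta_1(\cdot/R)$, where $\eta_1\in C_c^\infty$ equals one on the unit ball. If $a=O(1+|x|^2)$ and $u\in\Lw$, then for $\eta=\eta_R$ the last integral tends to zero as $R\to\infty$.

\begin{lemma}[Commutation]\label{lem:commute}
Let $H=-w^{-1}\nabla\cdot wa\nabla+c$, where $a$ and $c$ are smooth scalar functions, $0<a=O(1+|x|^2)$, $c\geq0$, and $c\to\infty$ at infinity. Then $H$ is essentially self-adjoint on $C_c^\infty\subset\Lw$ and has a compact resolvent. If $k$ is bounded and continuous and $H_xk=H_yk$ as distributions, then the operator $\mathcal Kf=\int k(\cdot,y)f(y)w(y)\dif y$ commutes with $H$.
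\end{lemma}

\begin{proof}
The operator is non-negative on $C_c^\infty$. A real solution $u\in\Lw$ of $(H+1)u=0$ is smooth, and~\eqref{eq:cutoff} gives $\|\eta_Ru\|_w^2\leq\langle(H+1)\eta_Ru,\eta_Ru\rangle_w\to0$. So $u=0$, which proves essential self-adjointness. The form domain embeds compactly in $\Lw$ by Rellich's theorem and $c\to\infty$. The hypothesis on $k$ says that $\langle\mathcal KHg,h\rangle_w=\langle\mathcal Kg,Hh\rangle_w$ for $g,h\in C_c^\infty$. This extends to all $g,h$ in the domain of $H$, so that $\mathcal Kg$ lies in the domain and $H\mathcal Kg=\mathcal KHg$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Every quadratic polynomial satisfies the trapezoidal rule
\begin{equation}\label{eq:trapezoid}
2\big(p(x)-p(y)\big)=\big(\nabla p(x)+\nabla p(y)\big)\cdot z .
\end{equation}
In case (ii), the operator~\eqref{eq:H} equals $-w^{-1}\nabla\cdot wp\nabla+p$. Let $\Psi$ be the distribution $(1-\Delta)\Phi_\nu$. Differentiating $(1+|\omega|^2)^{1-s}$ and using~\eqref{eq:ft} shows that $z\Psi=-2(s-1)\nabla\Phi_\nu$. Hence
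\begin{align*}
H_xr-H_yr&=\big(p(x)-p(y)\big)\Psi(z)+(s-1)\big(\nabla p(x)+\nabla p(y)\big)\cdot\nabla\Phi_\nu(z)\\
&=\tfrac12\big(\nabla p(x)+\nabla p(y)\big)\cdot\big(z\Psi(z)+2(s-1)\nabla\Phi_\nu(z)\big)=0 .
\end{align*}
In case (i), take $H=-\Delta+\nabla p\cdot\nabla+2p$ instead. Then $H_xr=H_yr$ is exactly~\eqref{eq:trapezoid}.

In both cases Lemma~\ref{lem:commute} shows that $\T$ preserves the finite-dimensional eigenspaces of $H$, and we diagonalise it on each of them. It is injective because $\hat\Phi>0$ and $fw$ is integrable for $f\in\Lw$.
\end{proof}

\begin{remark}
If $d=1$ and $p$ degenerates to $p(t)=t$ on the half-line, then~\eqref{eq:H} has the eigenfunctions $t^s\mathrm{L}_m^{(s)}(2t)e^{-t}$ with eigenvalues $2m+s+1$, and $p^{-s}=t^{-s}$. For integer $s$ these are, up to constants, the half-line Mat\'ern--Laguerre functions of~\cite{TK} and their weight.
\end{remark}

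\subsection{Mat\'ern--spheroidal functions}

In this subsection $p$ and $w$ are as in~\eqref{eq:student}. By~\eqref{eq:ft},
\begin{equation}\label{eq:T}
\T=C_\nu(1-\Delta)^{-s}p^{-s}.
\end{equation}

\begin{proposition}[Mat\'ern eigenfunctions]\label{prop:functions}
As $Y$ runs through orthogonal bases of spherical harmonics, the Mat\'ern--spheroidal functions form an orthogonal basis of $\Lw$ consisting of eigenfunctions of $\T$. They are also eigenfunctions of
\begin{equation*}
(\mathcal Ff)(y)=\int e^{-ix\cdot y/\sigma}f(x)w(x)\dif x .
\end{equation*}
For $|u|<\sigma^2$, with $(\gamma)_j$ the rising factorial,
\begin{equation}\label{eq:series}
G(u)=\sum_{j=0}^\infty\frac{A_j^-}{j!(\gamma)_j}\Big(\frac{-u}{4\sigma^2}\Big)^j\quad\text{and}\quad\Big(1+\frac u{\sigma^2}\Big)^{-s}G(u)=\sum_{j=0}^\infty\frac{A_j^+}{j!(\gamma)_j}\Big(\frac{-u}{4\sigma^2}\Big)^j .
\end{equation}
\end{proposition}

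\begin{proof}
Since $H$ commutes with the orthogonal group, it has an eigenbasis of real-analytic functions $f=YG(u)$, where $u=|x|^2$. We have $\Delta f=4Y(uG''+\gamma G')$ and $x\cdot\nabla f=Y(\ell G+2uG')$, so $Hf=\chi f$ is~\eqref{eq:radial}. The Taylor coefficients of $G$ therefore satisfy
\begin{equation*}
4\sigma^2(j+1)(j+\gamma)g_{j+1}=\big[\sigma^2-\chi+2(s-1)\ell-4j(j+\gamma-s)\big]g_j+g_{j-1},
\end{equation*}
which gives the first series. The second follows in the same way from
\begin{equation*}
p^{-s}Hp^s=p(1-\Delta)-(s+1)\nabla p\cdot\nabla-2ds .
\end{equation*}
In the variable $\rho=\sqrt u$, equation~\eqref{eq:radial} has an irregular singularity of rank one at infinity, with solutions asymptotic to $\rho^{\nu-\ell-1/2}e^{\pm\rho}$~\cite[Chapter~7]{Olver}. Thus $f\in\Lw$ precisely when $G$ decays.

The recurrence shows that, for given $Y$ and $\chi$, the eigenfunction is unique up to a factor. Both $\T$ and $\mathcal F$ preserve the space of radial multiples of $Y$. Both commute with $H$. For $\mathcal F$ this follows from Lemma~\ref{lem:commute}, because
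\begin{equation*}
H_xe^{-ix\cdot y/\sigma}=\big[p(x)p(y)/\sigma^2-2i(s-1)\,x\cdot y/\sigma\big]e^{-ix\cdot y/\sigma}
\end{equation*}
is symmetric in $x$ and $y$. Hence $f$ is an eigenfunction of both operators.
\end{proof}

\begin{proposition}[Mat\'ern eigenvalues]
The Mercer eigenvalue of $f=YG(|x|^2)$ is given by~\eqref{eq:mu-limit}, and by~\eqref{eq:mu-rational} if $s\in\N$.
\end{proposition}

\begin{proof}
Let $k=(1+|x|^2/\sigma^2)^{-s}f$. Because $f$ is an eigenfunction of the injective operator $\mathcal F$, the transform $\hat k(\omega)$ is a non-zero multiple of $Y(\omega)G(\sigma^2|\omega|^2)$. By~\eqref{eq:T},
\begin{equation*}
\hat f(\omega)=C_\nu\sigma^{-2s}\mu^{-1}(1+|\omega|^2)^{-s}\,\hat k(\omega).
\end{equation*}
If $R$ decays exponentially, the Hankel transform formula and the power series of $\mathrm J_{\gamma-1}$ show that near the origin the inverse Fourier transform of $Y(\omega)R(|\omega|)$ is
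\begin{equation*}
Y(x)\sum_{j=0}^\infty c_j|x|^{2j}\int_0^\infty R(\rho)\rho^{2j+2\gamma-1}\dif\rho,
\end{equation*}
where the $c_j\neq0$ do not depend on $R$. We apply this to $f$ and $k$ and compare with~\eqref{eq:series}. For large $j$ we obtain
\begin{equation*}
\frac{A_j^-}{A_j^+}=\frac{C_\nu}{\sigma^{2s}\mu}\,\frac{\int_0^\infty(1+\rho^2)^{-s}G(\sigma^2\rho^2)\rho^{2j+2\gamma-1}\dif\rho}{\int_0^\infty G(\sigma^2\rho^2)\rho^{2j+2\gamma-1}\dif\rho}.
\end{equation*}
The function $G(\sigma^2\rho^2)$ is asymptotic to a non-zero multiple of $\rho^{\nu-\ell-1/2}e^{-\sigma\rho}$. Both integrals are therefore asymptotic to Gamma integrals as $j\to\infty$, and their ratio is asymptotic to $(2j/\sigma)^{-2s}$. This proves~\eqref{eq:mu-limit}.

Now let $s\in\N$, so that $N=p^s(1-\Delta)^s$ is a differential operator. For $g\in C_c^\infty$ we have $\T Ng=C_\nu g$, and hence $\T(NH-HN)g=0$. Thus $NH=HN$. A direct computation gives
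\begin{equation*}
H(p^nY)=\Big(p^{n+1}+\big[2(s-1)\ell-4n(n+\gamma-s)\big]p^n-4\sigma^2n(s-n)p^{n-1}\Big)Y,
\end{equation*}
so $P_n(H)Y=p^nY$ for all $n\geq0$ by~\eqref{eq:P}. As $Y$ is harmonic, $NY=p^sY=P_s(H)Y$. Applying $P_n(H)$ shows that $N$ and $P_s(H)$ agree on every $p^nY$. On radial multiples of $Y$ both act as ordinary differential operators in $u$. These agree on polynomials and so coincide. Consequently $P_s(\chi)f=Nf=C_\nu\mu^{-1}f$.
\end{proof}

The relation $N=P_s(H)$ is an instance of the algebraic dependence of commuting ordinary differential operators~\cite{BC}.

\subsection{Truncation error}

Let $p$ again be any positive quadratic. Order the common eigenfunctions so that the eigenvalues $\chi_m$ of $H$ are non-decreasing, and let $r_n$ be the sum of the first $n$ terms of~\eqref{eq:mercer}. Constants below may depend on $\nu$, $d$ and $p$.

\begin{proposition}[Mat\'ern truncation]
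For $n\geq2$ we have $\chi_n\asymp(n/\log n)^{2/d}$, $\mu_n\asymp\chi_n^{-s}$, and
\begin{equation*}
|r(x,y)-r_n(x,y)|\leq C\,\big(p(x)p(y)\big)^{\nu/2}\Big(\frac{\log n}{n}\Big)^{2\nu/d}\quad\text{for all }x,y\in\R^d .
\end{equation*}
\end{proposition}

\begin{proof}
The quadratic form of $H$ is $\int p(|\nabla f|^2+f^2)w\dif x$. On the unit cube centred at $k\in\mathbb Z^d$ its Rayleigh quotient is uniformly comparable to $1+|k|^2$ times that of $1-\Delta$. By Dirichlet--Neumann bracketing, the number of eigenvalues below a large $\Lambda$ is bounded above and below by multiples of sums of the form
\begin{equation*}
\sum_{|k|^2\leq c\Lambda}\Big(\frac\Lambda{1+|k|^2}\Big)^{d/2}\asymp\Lambda^{d/2}\log\Lambda .
\end{equation*}
This gives the order of $\chi_n$.

Let $W^{\theta,\delta}$ be the space of $f$ for which $p^{\delta/2}f$ lies in the $\mathscr L_2$-Sobolev space of order $\theta\in\R$. We use two standard facts~\cite{Lofstrom}: the map $1-\Delta\colon W^{\theta+2,\delta}\to W^{\theta,\delta}$ is an isomorphism, and complex interpolation of these spaces interpolates both indices linearly. Set $X^\theta=W^{\theta,\theta-s}$. Then $X^0=\Lw$, and $X^s$ is the RKHS by~\eqref{eq:ft}.

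The map $p(1-\Delta)\colon X^{\theta+2}\to X^\theta$ is an isomorphism and $\nabla p\cdot\nabla\colon X^{\theta+1}\to X^\theta$ is bounded. So $f\in X^t$ and $Hf\in X^\theta$ imply $f\in X^{\min(\theta+2,\,t+1)}$. By Lemma~\ref{lem:commute} the domain of $H$ is the maximal one, and iteration shows that the domain of $H^k$ is $X^{2k}$. By interpolation the domain of $H^{s/2}$ is $X^s$, with equivalent norms. Hence $\mu_n^{-1}=\|\vartheta_n\|_r^2\asymp\chi_n^s$, where $\|\cdot\|_r$ is the RKHS norm.

Let $f$ be in the closed span of $\{\psi_m\}_{m>n}$ with $\|f\|_r\leq1$. Then $\|f\|_w^2\leq C\chi_n^{-s}$. The Gagliardo--Nirenberg inequality on the unit ball $U$ centred at $x$ yields
\begin{equation*}
f(x)^2\leq C\|f\|_{\mathscr L_2(U)}^{2\nu/s}\|f\|_r^{d/s}\leq C\big(p(x)/\chi_n\big)^\nu .
\end{equation*}
The supremum of the left-hand side over such $f$ is $\sum_{m>n}\psi_m(x)^2$. The Cauchy--Schwarz inequality finishes the proof.
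\end{proof}

The order of $\mu_n$ agrees with known Weyl laws for pseudodifferential operators of this type~\cite{MP}. On a ball with Lebesgue measure the Mat\'ern eigenvalues are of order $m^{-2s/d}$~\cite{Widom}, so every orthonormal expansion has uniform error at least $cn^{-2\nu/d}$ there after $n$ terms. The rate above is thus optimal up to the logarithm.

\section{Classification of kernels}\label{sec:kernels}

For the rest of the article, $d\geq2$, $r$ is isotropic, and $(r,w)$ is classical with $L$ as in~\eqref{eq:L}. In this section we show that $\phi$ is Gaussian or solves a Bessel-type equation.

\subsection{The kernel equation}

\begin{lemma}[Basic identities]\label{lem:basic}
We have $b=a\nabla\log w\not\equiv0$, and $L_xr=L_yr$ as distributions. Moreover, $\Delta\Phi$ is not a constant multiple of $\Phi$ on $\R^d\setminus\{0\}$.
\end{lemma}

\begin{proof}
Let $L^\dagger$ be the formal adjoint of $L$ in $\Lw$. For real $g,h\in C_c^\infty$, Parseval's identity gives $\langle L^\dagger g,h\rangle_w=\sum_m\lambda_m\langle g,\vartheta_m\rangle_w\langle h,\vartheta_m\rangle_w$, which is symmetric in $g$ and $h$. So $L=L^\dagger$, that is, $b=a\nabla\log w$. This is not identically zero because $w$ is not constant. Each term of~\eqref{eq:mercer} is annihilated by $L_x-L_y$, and therefore so is $r$.

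Suppose that $\Delta\Phi=k\Phi$ away from the origin. Since $\Phi$ is bounded and $d\geq2$, the singularity at the origin is removable. Then $\T$ annihilates $w^{-1}(\Delta-k)g$ for every $g\in C_c^\infty$, which contradicts injectivity.
\end{proof}

In particular, $\Phi$ is not constant. Write $\Phi(z)=F(|z|^2/2)$. Off the diagonal, $L_xr=L_yr$ reads
\begin{equation}\label{eq:kernel}
\alpha F''+\beta F'+\delta F=0,
\end{equation}
where $\alpha=(a(x)-a(y))[z,z]$, $\delta=c(x)-c(y)$ and
\begin{equation}\label{eq:beta}
\begin{split}
\beta&=\tr\big(a(x)-a(y)\big)+\big(\dv a(x)+\dv a(y)+b(x)+b(y)\big)\cdot z\\
&=-\tfrac12\nabla_x\cdot\nabla_y\,\alpha+\big(b(x)+b(y)\big)\cdot z .
\end{split}
\end{equation}
Put $x=y+\rho e$ with $|e|=1$. Testing against products of functions of $\rho$ and of $(y,e)$, and using continuity in $(y,e)$, shows that~\eqref{eq:kernel} holds on each ray as a distributional ordinary differential equation.

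A symmetric matrix field $K$ is a \emph{Killing tensor} if $K(x+te)[e,e]$ is independent of $t$ for all $x$ and $e$. Thus $\alpha\equiv0$ if and only if $a$ is a Killing tensor.

\subsection{Polynomial coefficients}

Let $\mathscr P$ be the space of restrictions to the unit sphere of polynomials of degree at most two.

\begin{lemma}[Spherical condition]\label{lem:sphere}
Fix $\rho>0$. Let $G(x,e)$ be smooth, and suppose that $G(x,\cdot)$ and $e\mapsto G(x+\rho e,e)$ belong to $\mathscr P$ for every $x\in\R^d$. Then $G$ is a polynomial in $x$ with values in $\mathscr P$.
\end{lemma}

\begin{proof}
Let $\mathscr G$ be the complex vector space of all such $G$. We first show that it is finite-dimensional. For orthonormal $e,u$ put $e_\theta=e\cos\theta+u\sin\theta$. The function $\theta\mapsto G(x-\rho e+\rho e_\theta,e_\theta)$ is annihilated by $\partial_\theta(\partial_\theta^2+1)(\partial_\theta^2+4)$. Evaluation at $\theta=0$ expresses $(u\cdot\nabla)^5G(x,e)$ as a linear combination, with coefficients independent of $x$, of derivatives of order at most four of the components of $G$. Differentiating twice more expresses
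\begin{equation}\label{eq:functionals}
\partial_i\partial_j(u\cdot\nabla)^5G(x,e),\qquad u\perp e,
\end{equation}
in terms of derivatives of order at most six.

We claim that the functionals~\eqref{eq:functionals} span all seventh derivatives. Suppose that they vanish on a homogeneous $\mathscr P$-valued polynomial $J$ of degree seven. Then $J(\cdot,e)$ has degree at most four in the coordinates orthogonal to $e$, so $J(x,e)=O(|x\cdot e|^3)$ uniformly for $|x|=|e|=1$. On any great circle through $x$, the trigonometric polynomial $J(x,\cdot)$ has degree at most two and has two zeros of order at least three. It therefore vanishes. So $J=0$, which proves the claim.

The derivatives of $G$ up to order six thus satisfy a closed linear system of differential equations on each ray from the origin. Hence $\dim\mathscr G<\infty$. The commuting operators $\partial_1,\ldots,\partial_d$ act on $\mathscr G$, and their joint spectrum is a finite subset of $\C^d$. This set is rotation-invariant because $\mathscr G$ is. As $d\geq2$, it equals $\{0\}$. So every $\partial_i$ is nilpotent on $\mathscr G$.
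\end{proof}

\begin{proposition}[Regularity]\label{prop:polynomial}
The function $F$ is smooth on $(0,\infty)$, and $a$, $b$ and $c$ are polynomials.
\end{proposition}

\begin{proof}
Fix $\rho>0$. Suppose that $\alpha$ vanishes whenever $|z|=\rho$. Lemma~\ref{lem:sphere}, applied to $a(x)[e,e]$, shows that $a$ is a polynomial. Then $t\mapsto a(x+te)[e,e]$ is a periodic polynomial, so $\alpha\equiv0$. If $\beta$ also vanished whenever $|z|=\rho$, the same lemma would make $t\mapsto b(x+te)\cdot e$ an antiperiodic polynomial, forcing $b\equiv0$. This is excluded by Lemma~\ref{lem:basic}. So on some ray~\eqref{eq:kernel} is an equation of order two or one whose leading coefficient is non-zero at $\rho$. Hence $F$ is smooth near $\rho^2/2$.

We can now define
\begin{equation*}
G(x,e)=(L_xr)(x,x-\rho e)=\rho^2F''a(x)[e,e]+F'\big(\tr a(x)+\rho\,(\dv a+b)(x)\cdot e\big)+Fc(x),
\end{equation*}
where $F$ and its derivatives are evaluated at $\rho^2/2$. The identity $L_xr=L_yr$ says that $G(y+\rho e,e)=G(y,-e)$. By Lemma~\ref{lem:sphere}, the three spherical harmonic components of $G$ are polynomials in $x$ for each $\rho$. They are given by
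\begin{equation*}
\rho^2F''\Big(a-\frac{\tr a}dI\Big),\qquad\rho F'(\dv a+b),\qquad(\rho^2F''+dF')\frac{\tr a}d+Fc .
\end{equation*}
Neither $F'$ nor $F''$ vanishes identically, as $F$ is bounded and non-constant. The functions $\Delta\Phi=\rho^2F''+dF'$ and $F$ are linearly independent by Lemma~\ref{lem:basic}. Varying $\rho$ completes the proof.
\end{proof}

\subsection{The radial equation}

We shall use the converse of~\eqref{eq:trapezoid}. If a smooth vector field $v$ and a smooth function $g$ satisfy
\begin{equation}\label{eq:converse}
\big(v(x)+v(y)\big)\cdot z=2\big(g(x)-g(y)\big)\quad\text{for all }x,y,
\end{equation}
then $v=\nabla g$ and $g$ is a polynomial of degree at most two. This follows from the terms of order one and three in the Taylor expansion about $(x+y)/2$.

\begin{proposition}[Gaussian--Bessel alternative]\label{prop:alternative}
Either $\Phi$ is a Gaussian, or
\begin{equation}\label{eq:bessel}
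\phi''+\frac{1-2\nu}\rho\,\phi'=\kappa\phi
\end{equation}
for some real $\nu$ and real $\kappa\neq0$. In the second case $s=\nu+d/2$ is non-zero, and there are a polynomial Killing tensor $K$ and a polynomial $p$ of degree at most two such that
\begin{equation}\label{eq:structure}
a=K+pI\quad\text{and}\quad a\nabla\log w=-s\nabla p .
\end{equation}
\end{proposition}

\begin{proof}
The polynomial triple $(\alpha,\beta,\delta)$ is non-zero because $b\not\equiv0$. Applying $\partial_{x_i}+\partial_{y_i}$ to it preserves~\eqref{eq:kernel} and amounts to differentiating $a$, $b$ and $c$. After finitely many such steps we reach a non-zero triple that depends only on $z$.

For this triple, $\delta(z)$ is additive in $z$ and $\alpha(te)/t^2$ is additive in $t$. So $\delta$ is linear and $\alpha$ is a homogeneous cubic. By~\eqref{eq:beta} the corresponding $b$ is constant, and thus $\beta$ is linear. Restricting to a ray on which the triple is non-zero, we find
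\begin{equation*}
k_2\rho^2F''+k_1F'+k_0F=0
\end{equation*}
with constants that are not all zero. If $k_2=0$, then $F$ is a bounded non-constant exponential and $\Phi$ is a Gaussian. Otherwise we write the equation as
\begin{equation}\label{eq:besselF}
\rho^2F''+(2-2\nu)F'=\kappa F,
\end{equation}
which is~\eqref{eq:bessel}. For $\kappa=0$ all solutions bounded on $(0,\infty)$ are constant, so $\kappa\neq0$. For $s=1$ the equation says that $\Delta\Phi=\kappa\Phi$, so $s\neq1$.

We return to the original triple and eliminate $F''$ from~\eqref{eq:kernel} and~\eqref{eq:besselF}:
\begin{equation*}
\big[\rho^2\beta-(2-2\nu)\alpha\big]F'+\big[\kappa\alpha+\rho^2\delta\big]F=0 .
\end{equation*}
Both brackets are antisymmetric in $x$ and $y$. For $x=x_0+\rho e/2$ and $y=x_0-\rho e/2$ they are therefore odd polynomials in $\rho$. If the first were non-zero, then near zero $v=\phi'/\phi=\rho F'/F$ would be an odd rational function, and it would satisfy $v'+v^2+(1-2\nu)v/\rho=\kappa$ identically. At infinity an odd rational function either tends to zero or grows at least linearly, so the left-hand side tends to zero or infinity. This is impossible, and so both brackets vanish.

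Put $p=-c/\kappa$. The second bracket gives $\alpha=|z|^2(p(x)-p(y))$, so $K=a-pI$ is a Killing tensor. By~\eqref{eq:beta}, we may replace $a$ with $pI$ in computing $\beta$. The first bracket then gives~\eqref{eq:converse} with $v=b+\nabla p$ and $g=(1-s)p$. Hence $p$ has degree at most two and $b=-s\nabla p$. Finally, $s\neq0$ because $b\not\equiv0$.
\end{proof}

\section{Classification of weights}\label{sec:weights}

It remains to solve~\eqref{eq:structure} and its Gaussian counterpart for $w$. The field $\nabla\log w$ is rational, and we determine it by studying its complex poles. On $\C^d$ the product $u\cdot v=\sum_ju_jv_j$ is bilinear, while $|u|$ denotes the Hermitian norm.

\subsection{Rigidity}

\begin{lemma}[Null hypersurfaces]\label{lem:null}
Let $f$ be an irreducible polynomial on $\C^d$. If $\nabla f\cdot\nabla f$ vanishes on $Z=\{f=0\}$, then $Z$ contains a real point.
\end{lemma}

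\begin{proof}
Suppose not. The function $|\im\xi|+\frac14(1+|\xi|^2)^{1/2}$ attains its minimum over $Z$ at a point $\xi_0$ with $\im\xi_0\neq0$. Its differential there is $v\mapsto\re(\zeta\cdot v)$, where $\zeta=-ie+\eta$ with $e$ a real unit vector and $|\eta|\leq1/4$. In particular, $|\zeta\cdot\zeta|\geq1-\frac12-\frac1{16}>0$.

Consider the limits of $(\xi_k-\xi_0)/t_k$ with $\xi_k\in Z$ and $t_k\downarrow0$. By Hurwitz's theorem they form the zero set of the lowest homogeneous part of $f$ at $\xi_0$. Minimality gives $\re(\zeta\cdot v)\geq0$ on this cone. The cone is invariant under complex scalars, so it is the hyperplane $\zeta\cdot v=0$.

Choose complex linear coordinates $(v',v_d)$ centred at $\xi_0$ with $v_d=\zeta\cdot v$. By the Weierstrass preparation theorem, $Z$ is given near $\xi_0$ by the roots $v_d$ of a monic polynomial with coefficients holomorphic in $v'$. By the preceding paragraph these roots are $o(|v'|)$. Since $f$ is irreducible, the resultant of $f$ and $\partial f/\partial v_d$ is a non-zero polynomial in $v'$. Choose $v_0'$ at which its lowest homogeneous part does not vanish. For some $c>0$ and all small $t>0$ the resultant has no zeros in the ball of radius $ct$ centred at $tv_0'$. Over this ball $Z$ contains the graph of a holomorphic function of size $o(t)$, whose gradient at the centre is $o(1)$ by Cauchy's estimate.

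Thus there are points of $Z$ at which suitable multiples of $\nabla f$ converge to $\zeta$. It follows that $\zeta\cdot\zeta=0$, a contradiction.
\end{proof}

\begin{proposition}[Rigidity]\label{prop:rigidity}
Let $\varepsilon\in\{0,1\}$, let $p(x)=B[x,x]$ with $B$ positive-semidefinite, and let $K$ be a polynomial Killing tensor such that $a=K+\varepsilon pI$ is positive-definite on $\R^d$. Suppose that $V$ is smooth and real, $V(0)=0$, and
\begin{equation}\label{eq:V}
a\nabla V=\nabla p .
\end{equation}
Put $q=V$ if $\varepsilon=0$ and $q=e^V$ if $\varepsilon=1$. Then $q-\varepsilon$ is a non-negative quadratic form.
\end{proposition}

\begin{proof}
Diagonalise $B$ by a rotation and write $x=(x',x'')$, where $x''$ is the component in $\ker B$. By~\eqref{eq:V}, $V$ vanishes on $\ker B$.

\emph{Step 1: growth.} The Killing property gives $a(x)[x,x]=a(0)[x,x]+\varepsilon p(x)\tau$, where $\tau=|x|^2$. Every trajectory of $\dot x=-a(x)x$ therefore tends to the origin. Along it, $\dot V=-2p$ and $\dot\tau=-2a(x)[x,x]$. If $C$ is such that $p(x)\leq Ca(0)[x,x]$, then
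\begin{equation*}
0\leq\frac{\mathrm dV}{\mathrm d\tau}=\frac{p}{a(0)[x,x]+\varepsilon p\tau}\leq\frac C{1+\varepsilon C\tau}.
\end{equation*}
Integration gives $0\leq q-\varepsilon\leq C|x|^2$. The hypotheses are invariant under translations along $\ker B$, so
\begin{equation}\label{eq:growth}
0\leq q(x)-\varepsilon\leq C(x'')\,|x'|^2 .
\end{equation}

\emph{Step 2: an identity without $K$.} Let $n=\nabla V$. Differentiate~\eqref{eq:V} in the direction $n$ and take the product with $n$. The Killing property gives $(\partial_na)[n,n]=\varepsilon(\nabla p\cdot n)(n\cdot n)$, and hence
\begin{equation}\label{eq:identity}
\tfrac12\nabla p\cdot\nabla(n\cdot n)+\varepsilon(\nabla p\cdot n)(n\cdot n)=2B[n,n].
\end{equation}
Since $n=a^{-1}\nabla p$ is rational, this is an identity of rational functions on $\C^d$.

\emph{Step 3: poles.} Let $f$ be an irreducible polynomial such that $n$ has a pole of order $m\geq1$ along $Z=\{f=0\}$, and write $n=f^{-m}h$. As $f$ divides $\det a$, it has no real zeros. The leading terms of $\partial_in_j=\partial_jn_i$ show that $h=g\nabla f$ at generic points of $Z$, with a scalar $g\neq0$. By Lemma~\ref{lem:null}, $h\cdot h\neq0$ at generic points of $Z$.

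Say that $f$ is of the \emph{first kind} if $\nabla p\cdot\nabla f$ does not vanish identically on $Z$. In that case the two terms on the left of~\eqref{eq:identity} have the leading parts
\begin{equation*}
-m(\nabla p\cdot\nabla f)(h\cdot h)f^{-2m-1}\quad\text{and}\quad\varepsilon g(\nabla p\cdot\nabla f)(h\cdot h)f^{-3m},
\end{equation*}
while the right-hand side is $O(f^{-2m})$. The leading parts must cancel, which forces $\varepsilon=1$, $m=1$ and $g=1$. So $n-\nabla f/f$ has no pole along $Z$.

If $f$ is not of the first kind, it divides $\nabla p\cdot\nabla f$. Comparing degrees shows that the quotient is a constant, and evaluation at the origin shows that this constant is zero. The operator $\nabla p\cdot\nabla$ multiplies each monomial involving $x'$ by a positive number. Hence $f$ depends only on $x''$.

\emph{Step 4: conclusion.} Let $Q$ be the product of the factors of the first kind, so that $Q=1$ if $\varepsilon=0$. These factors are permuted by complex conjugation and have no real zeros, so we may take $Q$ positive on $\R^d$. By Step~3, the gradient of $U=V-\log Q$ is rational, with a denominator that depends only on $x''$ and has no real zeros. For each real $x''$, the function $U$ is thus a polynomial in $x'$.

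If $\varepsilon=0$, then $q=U$. If $\varepsilon=1$, then by~\eqref{eq:growth} $U$ grows at most logarithmically on each line with $x''$ fixed, so it is independent of $x'$, and $q=e^UQ$. In both cases $q$ is a polynomial in $x'$. Now~\eqref{eq:growth} gives $q=\varepsilon+M(x'')[x',x']$ for a smooth positive-semidefinite matrix $M$.

In terms of $q$, identity~\eqref{eq:identity} on $\R^d$ is $\nabla p\cdot\nabla|\nabla q|^2=4B[\nabla q,\nabla q]$. Its part of degree four in $x'$ is $\nabla p\cdot\nabla|\nabla_{x''}q|^2=0$. Since $\nabla p\cdot\nabla$ is injective on quartic forms in $x'$, we get $\nabla_{x''}q=0$. So $M$ is constant.
\end{proof}

\subsection{The Bessel case}

\begin{proposition}[Mat\'ern kernels and Student weights]\label{prop:besselcase}
In the second case of Proposition~\ref{prop:alternative}, the pair $(r,w)$ is as in Theorem~\ref{thm:main}(ii).
\end{proposition}

\begin{proof}
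On a line with unit direction $e$, the function $a[e,e]=K[e,e]+p$ is positive and $K[e,e]$ is constant. So $p$ is bounded below on every line. After a translation, and after moving a constant from $p$ to $K$, we have $p=B[x,x]$ with $B$ positive-semidefinite. Proposition~\ref{prop:rigidity} with $\varepsilon=1$ and $V=-s^{-1}\log(w/w(0))$ gives $w\propto(1+M[x,x])^{-s}$ with $M$ positive-semidefinite. Integrability of $w$ forces $M$ to be positive-definite and $s>d/2$. Thus $\nu>0$.

By a dilation we may assume that $\kappa=\pm1$. If $\kappa=1$, the solutions of~\eqref{eq:bessel} are spanned by $\rho^\nu\mathrm K_\nu(\rho)$ and $\rho^\nu\mathrm I_\nu(\rho)$, and boundedness gives $\Phi=\Phi_\nu$.

Suppose that $\kappa=-1$. Then $\phi(\rho)=c\rho^{\nu-1/2}(\cos(\rho+\theta)+O(1/\rho))$ at infinity, with $c\neq0$. Consequently
\begin{equation*}
\Big|\int_0^\infty\phi(\rho)e^{-(h+i)\rho}\dif\rho\Big|\asymp h^{-\nu-1/2}\quad\text{as }h\downarrow0 .
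\end{equation*}
On the other hand, the restriction of $\Phi$ to a plane is positive-semidefinite and radial. By Bochner's theorem on positive-definite functions, $\phi(\rho)=\int\mathrm J_0(t\rho)\dif\Pi(t)$ for a probability measure $\Pi$ on $[0,\infty)$. The same integral therefore equals $\int((h+i)^2+t^2)^{-1/2}\dif\Pi(t)$, whose modulus is at most $(2h)^{-1/2}$. This contradicts $\nu>0$.
\end{proof}

\subsection{The Gaussian case}

For the Gaussian kernel the equation $L_xr=L_yr$ alone does not make $a$ a Killing tensor. We obtain this from the positivity of the leading eigenfunction.

\begin{proposition}[Gaussian weights]\label{prop:gausscase}
If $\Phi(z)=e^{-|z|^2/2}$, then $w$ is a Gaussian density.
\end{proposition}

\begin{proof}
\emph{Step 1: $a$ is a Killing tensor.} The polynomial
\begin{equation*}
E(x,y)=\frac{L_xr}r=a(x)[z,z]-\tr a(x)-(\dv a+b)(x)\cdot z+c(x)
\end{equation*}
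is symmetric and has degree at most two in $y$, hence also in $x$. So $a=a_0+a_1+a_2$ with $a_j$ homogeneous of degree $j$. Symmetry further gives $a_2(x)[y,y]=a_2(y)[x,x]$ and
\begin{equation}\label{eq:diagonal}
E(x,x)=a_2(x)[x,x]+2a_1(x)[x,x]+O(1+|x|^2).
\end{equation}

Since $r>0$, the largest eigenvalue of $\T$ is simple and has a positive eigenfunction $\vartheta_*$ (Jentzsch's theorem). Up to sign this is one of the $\vartheta_m$, so $L\vartheta_*=\lambda_*\vartheta_*$. Taking $u=\vartheta_*$ in~\eqref{eq:cutoff} shows that $\langle Lg,g\rangle_w\leq\lambda_*\|g\|_w^2$ for all real $g\in C_c^\infty$. Taking $g=\eta_R\vartheta_m$, using~\eqref{eq:cutoff} again and letting $R\to\infty$ gives $\lambda_m\leq\lambda_*$. Evaluations of derivatives are continuous on the RKHS of a smooth kernel, so
\begin{equation*}
E(x,x)=\sum_m\lambda_m\mu_m\vartheta_m(x)^2\leq\lambda_* .
\end{equation*}

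The matrix $a_2(x)=\lim_{t\to\infty}a(tx)/t^2$ is positive-semidefinite. As~\eqref{eq:diagonal} is bounded above, $a_2(x)[x,x]=0$, and so $a_2(x)x=0$. The odd term $a_1(x)[x,x]$ must then vanish too. It follows that $a_1(x+te)[e,e]$ and $a_2(x+te)[e,e]=a_2(e)[x+te,x+te]$ do not depend on $t$. So $a$ is a Killing tensor.

Equation~\eqref{eq:kernel} now reduces to~\eqref{eq:converse} with $v=b$ and $g=c/2$. Thus $p=-c/2$ has degree at most two, and $a\nabla\log w=-\nabla p$.

\emph{Step 2: $p$ is bounded below.} After a translation, $p=B[x,x]+v\cdot x+p(0)$ with $v\in\ker B$. Suppose that $v\neq0$, or that $v=0$ and $B$ has a negative eigenvalue. Let $e$ be $-v/|v|$ in the first case and a corresponding unit eigenvector in the second. Then $\nabla p(te)=-h(t)e$ with $h(t)\geq h_0>0$ for $t\geq1$. Hence
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\log w(te)=h(t)\,a(te)^{-1}[e,e]\geq\frac{h_0}{a(te)[e,e]}=\frac{h_0}{a(0)[e,e]},
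\end{equation*}
so $w(te)$ grows at least exponentially.

However, $\det a(te)$ is a positive polynomial in $t$ and so is bounded away from zero. There is therefore an $N$ such that, for large $t$, we have $|\nabla\log w|=|a^{-1}\nabla p|\leq t^N$ on the ball of radius $t^{-N}$ centred at $te$. On this ball $w$ is comparable to $w(te)$, and $\int w\dif x=1$ gives $w(te)=O(t^{Nd})$. This is a contradiction.

So $v=0$ and $B$ is positive-semidefinite. Proposition~\ref{prop:rigidity} with $\varepsilon=0$ shows that $-\log(w/w(0))$ is a quadratic form. It is positive-definite because $w$ is integrable.
\end{proof}

Propositions~\ref{prop:alternative}, \ref{prop:besselcase} and~\ref{prop:gausscase} together prove necessity in Theorem~\ref{thm:main}.

\section{Conclusion}

Student-$t$ weights do for the Mat\'ern kernels what Gaussian weights do for the Gaussian kernel: they reduce the Mercer problem to a second-order differential equation, for every smoothness and in every dimension. For $d\geq2$ this property characterises the Mat\'ern class together with its Gaussian limit, and it determines the weight up to an affine change of variables. The converse concerns smooth positive weights on the whole space and operators of order two. We have not classified weights on proper subsets, where the band-limited examples of~\cite{Slepian,ZLWZ} appear, nor operators of higher order or kernels on the line.

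\end{document}
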